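\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage{algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\reg}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sbar}{\bar\sigma}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator*{\argmax}{argmax}

\title{Mixing Bandits with a Single Known Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider rested bandits whose $K$ arms are stationary $\varphi$-mixing
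processes. The regret bound of Audiffren and Ralaivola grows with the squared
sum of the mixing coefficients, and later bounds also need the coefficients to
decay fast enough. We show that it suffices to know one lag $\ell$ at which
$\varphi(\ell)\le\eps<1/2$. Under this assumption we give a UCB strategy with
logarithmic regret, whose finite-time bound adapts to the unknown variances of
the partial sums of each arm. We then find the worst-case regret over $T$ steps.
For large $T$ it is $\sqrt{K\ell T}\,\exp(\Theta(\sqrt{\log T}))$ whenever
$0<\eps<1/2$, and it is linear in $T$ as soon as $\eps\ge1/2$.
\end{abstract}

\section{Introduction}

\paragraph{Bandits with dependent rewards.}
In a bandit problem, an agent repeatedly selects one of $K$ arms and tries to do
as well as the arm of highest mean. When rewards are i.i.d., an arm with gap
$\Delta$ costs $O(\Delta^{-1}\log T)$ over $T$ steps \cite{LR85,ACF02}, and less
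if its variance is small \cite{AMS09}. Audiffren and Ralaivola \cite{AR14}
replaced independence by $\varphi$-mixing. Their main theorem concerns the
\emph{rested} case, in which an arm advances only when it is pulled. It
multiplies the classical bound by $\Lambda^2$, where $\Lambda$ is a partial sum
of mixing coefficients. The bound is logarithmic only for summable coefficients,
and it gives no guarantee for large $T$ when $\varphi(n)=n^{-p}$ with $p\le1/2$.
We ask how much the agent really has to know about the dependence, and what the
dependence really costs.

\paragraph{Fast and slow mixing.}
Later work has mostly treated the \emph{restless} case, which has difficulties of
its own. Remix-UCB \cite{AR15} comes with a bound of order $(\log T)^{1/p}$ for
$\varphi(n)=O(n^{-p})$; see \cite{GK19} for an objection to its treatment of
random sampling times. Gr\"unew\"alder and Khaleghi \cite{GK19} obtain
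logarithmic regret for summable coefficients. For slow mixing, the best results
we know are those of Zadorozhnyi, Blanchard and Carpentier \cite{ZBC19}. They
obtain logarithmic regret for $p>1/2$. For $p<1/2$ they pay an extra term of
order $\Delta^{1-1/p}(\log T)^{1/(2p)}$, and their worst-case regret is about
$T^{1-p}$, which is optimal for the weaker notion of mixing that they use. Bounds
for linear bandits \cite{Kha24,ACFN25} also depend on a decay rate. For rested
Markov arms, logarithmic regret is known \cite{TL12}, with the exact constant in
parametric families \cite{AVW87}. The recent self-normalized inequalities of
\cite{BA26} avoid mixing coefficients but need observed regeneration times.

\paragraph{Contributions and outline.}
Section~\ref{sec:overview} sets up the rested problem. In
Section~\ref{sec:rested} we prove a logarithmic regret bound that uses one mixing
coefficient and no decay rate. Up to a universal constant, it is smaller than the
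bound of \cite{AR14} by a factor of at least $\Lambda$, and it gives the i.i.d.\
order $\Delta^{-1}\log T$ for every $p>0$. In Section~\ref{sec:minimax} we show
that the same algorithm has worst-case regret
$\sqrt{K\ell T}e^{O(\sqrt{\log T})}$, that a factor of this form is unavoidable,
and that the threshold $1/2$ is exact. Section~\ref{sec:instance} shows that the
logarithmic bound is also tight on individual instances.

\section{Overview of the setting}
\label{sec:overview}

For a stationary process $(Y_t)_{t\in\mathbb Z}$, let $\F_t=\sigma(Y_i:i\le t)$.

\begin{definition}[$\varphi$-mixing]
The coefficient $\varphi(n)$ is the supremum of $|\P(A\mid B)-\P(A)|$ over
$A\in\sigma(Y_t:t\ge n)$ and $B\in\F_0$ with $\P(B)>0$. The process is
\emph{$\varphi$-mixing} if $\varphi(n)\to0$.
\end{definition}

\begin{definition}[One known coefficient]
$\cP(\ell,\eps)$ is the class of stationary $\varphi$-mixing processes with
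values in $[0,1]$ and $\varphi(\ell)\le\eps$.
\end{definition}

These processes are ergodic. For $Y\in\cP(\ell,\eps)$, the law of
$(Y_{t+\ell},Y_{t+\ell+1},\dots)$ given $\F_t$ is almost surely within $\eps$ of
the stationary law in total variation ($\TV$). The same holds when $t$ is a
stopping time, on the event that it is finite, as one sees by splitting according
to its value.

The $r$th selection of arm $k$ yields the reward $Y^k_r$, where
$Y^k\in\cP(\ell_k,\eps)$ has mean $\mu_k$. The agent knows $\eps$ and the
$\ell_k$. Let $\mu^*=\max_k\mu_k$ and $\Delta_k=\mu^*-\mu_k$, and let $\tau_k(t)$
count the selections of arm $k$ in the first $t$ steps. As in \cite{AR14}, the
regret is
\[
\reg(T)=\sum_{k=1}^K\Delta_k\,\E\tau_k(T).
\]
Our upper bounds allow any dependence between arms. Our lower bounds use
independent arms and hold for randomized policies.

This covers the block rewards of \cite{AR14}. There, a selection draws $m+b$
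consecutive values of a process with coefficients $\varphi^k$, and the reward is
a fixed $[0,1]$-valued function of the first $m$ of them. The rewards then have
mixing coefficients at most $\Phi_k(r)=\varphi^k(rb+(r-1)m)$. For a parameter
$\alpha>2$, the bound of \cite[Theorem~2]{AR14} is
\begin{equation}\label{eq:AR}
\sum_{k:\Delta_k>0}\Big(u_k\Delta_k+\frac1{\alpha-2}\Big),\qquad
u_k\Delta_k^2=8\alpha\Lambda_k^2(u_k)\log T,\qquad
\Lambda_k(u)=1+2\sum_{1\le r\le u}\Phi_k(r).
\end{equation}

Unless stated otherwise, $0<\eps<1/2$, and $C,c$ are positive constants that
depend only on $\eps$ and may change from line to line. For a process of mean
$\mu$ in $\cP(\ell,\eps)$ we write
\[
D_n=\sum_{t=1}^n(Y_t-\mu),\qquad M_n=\max_{j\le n}|D_j|,\qquad
\sigma_n=\|D_n\|_2,\qquad \sbar_n=\sigma_n+\ell .
\]
We need two facts on partial sums. They adapt classical arguments of Ottaviani,
Hoffmann-J{\o}rgensen and Ibragimov; see \cite{Ibr75,Pel85} for their use under
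mixing. Both are proved in Appendix~\ref{app:sums}.

\begin{proposition}\label{pr:tail}
Let $Y\in\cP(\ell,\eps)$ and $y,\beta>0$. Let $G_j=\sum_{t=1}^jf_t(Y_t)$ with
$f_t\le\beta$. If $\P(\sup_{j\ge i}(G_j-G_i)>y)\le1/4$ for every $i\ge0$, then
for every integer $q\ge0$,
\[
\P\Big(\sup_{j\ge0}G_j>q(y+\ell\beta)\Bigm|\F_0\Big)\le(3/4)^q\quad\text{a.s.}
\]
\end{proposition}

\begin{proposition}\label{pr:moments}
Let $Y\in\cP(\ell,\eps)$ and $Z_j=\sum_{t=1}^jx_t(Y_t-\mu)$, with real weights
$x_1,\dots,x_n$. Then
\begin{equation}\label{eq:weighted}
\E\Big[\max_{j\le n}|Z_j|^4\Bigm|\F_0\Big]^{1/4}
\le C\big(\|Z_n\|_2+\ell\max_t|x_t|\big)\quad\text{a.s.}
\end{equation}
In particular $\|M_n\|_4\le C\sbar_n$. There is also $H\in(0,1)$, depending only
on $\eps$, such that
\begin{equation}\label{eq:growth}
\sbar_{n'}\le C\max(1,n'/n)^H\,\sbar_n\qquad\text{for all }n,n'\ge1 .
\end{equation}
\end{proposition}

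\section{Logarithmic Regret without a Mixing Rate}
\label{sec:rested}

\paragraph{Regret analysis.}
We measure the difficulty of a suboptimal arm by
\begin{equation}\label{eq:nk}
n_k=\min\Big\{n\in\mathbb N:\ n\ge\frac{\ell_k}{\Delta_k},\quad
\Var\Big(\frac{Y^k_1+\dots+Y^k_n}{n}\Big)\le\Delta_k^2\Big\}.
\end{equation}
It is finite by ergodicity. It involves the actual variances of the arm, which
the agent does not know. Our strategy, Ruin-UCB, is given in
Algorithm~\ref{alg:ruin}. It does not use the horizon.

\begin{theorem}[Regret of Ruin-UCB]\label{th:main}
Let $\eps<1/2$ and $Y^k\in\cP(\ell_k,\eps)$ for all $k$. For all $T\ge2$, each
suboptimal arm satisfies $\E\tau_k(T)\le Cn_k\log T$. Hence
\[
\reg(T)\le C\sum_{k:\Delta_k>0}n_k\Delta_k\log T .
\]
\end{theorem}

The confidence bounds come from a gambler's ruin game. Put $\gamma=(1-2\eps)/3$.
Fix an arm with lag $\ell$, a level $z\ge0$ and a barrier $a\ge1$. The
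\emph{game $(z,a)$} cuts the rewards $Y_1,Y_2,\dots$ of the arm into consecutive
rounds, as follows.
\begin{enumerate}
\item A round ignores its first $\ell-1$ rewards.
\item It then runs a walk from $0$ with increments $Y_t-z$.
\item It ends in a \emph{win} when the walk is at least $a$, or in a \emph{ruin}
when the walk is at most $-(a+\ell)/\gamma$, whichever comes first. It may never
end.
\end{enumerate}
The \emph{score} of the game is
\[
6\gamma^2\cdot\#\{\text{completed rounds}\}-4\gamma\cdot\#\{\text{wins}\}.
\]
A high score is evidence that the mean is below $z$. All games are computed from
the same rewards, so they need no extra pulls. Level crossings have been used in
a similar way to test the martingale hypothesis \cite{TTK09,JR09}. Our walk is
not a martingale, and the ergodic theorem takes the place of optional stopping.

\begin{algorithm}[t]
\caption{Step $t$ of Ruin-UCB}\label{alg:ruin}
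\begin{algorithmic}
\For{each arm $k$}
\State Play the games $(j/h,a)$, for $j,h,a\in\{1,\dots,t\}$, on
$Y^k_1,\dots,Y^k_{\tau_k(t-1)}$.
\State $U_k(t)\gets$ the least level of a game whose score has ever reached
$5\log t$ ($+\infty$ if there is none).
\EndFor
\State Select an arm in $\argmax_kU_k(t)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Concentration of the score]\label{th:score}
Let $Y\in\cP(\ell,\eps)$ have mean $\mu\ge z$. For every $x\ge0$, the score of
the game $(z,a)$ ever reaches $x$ with probability at most $e^{-x}$.
\end{theorem}

\begin{proof}
Let $p_n$ be the probability, under the stationary law, that the walk is ruined
within $n$ steps. Consider the variant of the game in which a round also ends
after $n$ steps of its walk. Round $i$ then ends at a stopping time $t_i$ with
$i\le t_i\le i(n+\ell)$. Its walk starts with $Y_{t_{i-1}+\ell}$, so it is a ruin
with probability at least $p_n-\eps$.

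The sum of $Y_t-z$ over a round, including the ignored rewards, is at most
$(a+\ell)(1-\one_{\text{ruin}}/\gamma)$. Since $z\le\mu$,
\[
\frac{\E D_{t_i}}{i}\le(a+\ell)\Big(1-\frac{p_n-\eps}{\gamma}\Big).
\]
The variables $D_{t_i}/i$ are bounded by $n+\ell$ and tend to $0$ almost surely
by the ergodic theorem. Thus $p_n\le\eps+\gamma$ for every $n$.

Return to the original game and let $n\to\infty$. Given the past, a round that
starts is a ruin with probability at most $2\eps+\gamma=1-2\gamma$. By
Hoeffding's lemma, the factor $\exp(6\gamma^2-4\gamma\one_{\text{not a ruin}})$
has conditional mean at most $\exp(6\gamma^2-8\gamma^2+2\gamma^2)=1$. Give the
factor $1$ to rounds that never start. The running product of the factors is a
nonnegative supermartingale, and after each completed round it equals the
exponential of the score. Ville's inequality gives the claim.
\end{proof}

It follows that one good game is enough to discard an arm.

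\begin{theorem}[Regret from one game]\label{th:general}
Let $k$ be suboptimal, and let $j,h,a$ be positive integers with $j/h\le\mu^*$.
Suppose that each round of the game $(j/h,a)$ on arm $k$, given the past of that
arm, is a ruin with probability at least $1-\gamma$ and uses at most $L$ rewards
in expectation. Then for $T\ge2$,
\[
\E\tau_k(T)\le\frac{L(5\log T+1)}{2\gamma^2}+\max(j,h,a)+2 .
\]
\end{theorem}

\begin{proof}
Each round raises the score by at most $6\gamma^2\le1$, and by at least
$2\gamma^2$ in conditional mean. Let $I$ be the first round after which the score
is at least $5\log T$. Optional stopping at $\min(I,i)$, with $i\to\infty$, gives
$2\gamma^2\E I\le5\log T+1$. Whether $I\ge i$ is known before round $i$, so the
number $N$ of rewards used by the first $I$ rounds satisfies $\E N\le L\,\E I$.

Suppose that arm $k$ is selected at a step $t$ with $\max(j,h,a)\le t\le T$ and
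$\tau_k(t-1)\ge N$. Then $U_k(t)\le\mu^*$, and so $U_{k^*}(t)\le\mu^*$ for a
fixed optimal arm $k^*$. By Theorem~\ref{th:score} and a union bound, the last
event has probability at most $t^3t^{-5}$. Therefore
$\E\tau_k(T)\le\E N+\max(j,h,a)+\sum_tt^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix a suboptimal arm and drop the index $k$. Let $n=n_k$ and $r=n\Delta$, so that
$\ell\le r\le n$ and $\sbar_n\le2r$. Put
\[
V=\sup_{i\ge0}\,(D_i-i\Delta/4).
\]
If $V>xr$, then either $M_n>xr$, or $M_{2^in}>(x+2^{i-3})r$ for some $i\ge1$.
Proposition~\ref{pr:moments} and Markov's inequality give
\[
\P(V>xr)\le\frac Cx+C\sum_{i\ge1}\frac{2^{iH}}{x+2^{i-3}} .
\]
Since $H<1$, the right side tends to $0$ as $x\to\infty$. Fix $x$, depending only
on $\eps$, that makes it at most $1/4$. By stationarity and
Proposition~\ref{pr:tail}, $\P(V>q(x+1)r\mid\F_0)\le(3/4)^q$ for all $q$. Hence
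there is a positive integer $a\le Cr$ such that
\begin{equation}\label{eq:V}
\P(V\ge a\mid\F_0)\le\gamma,\qquad \E[V\mid\F_0]\le Cr .
\end{equation}
These bounds remain true when the time origin is moved to a finite stopping time.

Take $h=\lceil2/\Delta\rceil$ and $j=\lfloor h\mu^*\rfloor$. Then
$1\le j\le h\le3n$ and $\mu+\Delta/2\le j/h\le\mu^*$. In a round of the game
$(j/h,a)$, the walk after $i$ steps is at most $V'-i\Delta/4$, where $V'$ is the
copy of $V$ that starts with this walk. So the round is a ruin if $V'<a$, and it
always uses at most $\ell+4(V'+(a+\ell)/\gamma)/\Delta$ rewards. By \eqref{eq:V},
Theorem~\ref{th:general} applies with $L\le Cr/\Delta=Cn$.
\end{proof}

\paragraph{Discussion.}
We first compare Theorem~\ref{th:main} with \eqref{eq:AR}. Take $\eps=1/4$, so
that $C$ is universal, and let $\ell_k$ be the first $r$ with $\Phi_k(r)\le1/4$.
Suppose that $u_k$ exists, and write $\Lambda=\Lambda_k(u_k)$. We claim that
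\begin{equation}\label{eq:compare}
n_k\log T\le u_k/\Lambda .
\end{equation}
We have $u_k\ge11\Lambda^2$ and
$\Lambda\ge1+\frac12\min(\lfloor u_k\rfloor,\ell_k-1)$. Together these force the
minimum to be $\ell_k-1$, so $\ell_k\le2\Lambda$. Next,
$|\Cov(Y^k_0,Y^k_r)|\le\Phi_k(r)\,\E|Y^k_0-\mu_k|\le\Phi_k(r)/2$, so
$\sigma_n^2\le n\Lambda/2$ for $n\le u_k$. The integer
$\lceil2\Lambda/\Delta_k^2\rceil$ is at most $u_k$, and it therefore meets both
conditions in \eqref{eq:nk}. Thus $n_k\le3\Lambda/\Delta_k^2$, which gives
\eqref{eq:compare}.

The gain can be much larger. With $v_k=\sup_n\sigma_n^2/n$ for arm $k$,
Theorem~\ref{th:main} yields
\begin{equation}\label{eq:bernstein}
\reg(T)\le C\sum_{k:\Delta_k>0}\Big(\frac{v_k}{\Delta_k}+\ell_k\Big)\log T .
\end{equation}
So the lag supplied to the algorithm is not divided by the gap.
\begin{description}
\item[Independent rewards.] Here $\ell_k=1$ and $v_k=\Var Y^k_1$, and
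\eqref{eq:bernstein} is the bound of \cite{AMS09} up to a constant.
\item[Algebraic and logarithmic rates.] Ibragimov \cite{Ibr75} showed that
$v_k<\infty$ if $\sum_j\varphi(2^j)^{1/2}<\infty$. Thus \eqref{eq:bernstein} has
the i.i.d.\ order for $\varphi(n)=O(n^{-p})$ with any $p>0$, and for
$\varphi(n)=O((\log n)^{-p})$ with $p>2$.
\item[Arbitrary rates.] Even if $v_k=\infty$, the number $n_k$ is finite and the
regret is $O(\log T)$.
\end{description}

\section{Worst-Case Regret and the Threshold $1/2$}
\label{sec:minimax}

\subsection{Hypotheses and result}
Let $K\ge2$, and let all arms have the same lag $\ell$. Write $\reg^*(T)$ for the
infimum, over all policies, of the supremum of $\reg(T)$ over bandits with
independent arms in $\cP(\ell,\eps)$. The policy may know $T$, $\ell$ and $\eps$.

\begin{theorem}[Minimax regret]\label{th:minimax}
\leavevmode
\begin{enumerate}
\item[(i)] If $0<\eps<1/2$ and $T\ge2$, Ruin-UCB satisfies
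$\reg(T)\le\sqrt{K\ell T}\,e^{C\sqrt{\log T}}$ on every bandit with arms in
$\cP(\ell,\eps)$.
\item[(ii)] If $0<\eps<1/2$ and $T\ge CK\ell$, then
$\reg^*(T)\ge c\sqrt{K\ell T}\,e^{c\sqrt{\log(T/(K\ell))}}$.
\item[(iii)] If $\eps\ge1/2$, then $\reg^*(T)\ge T/32$ for all $T$.
\end{enumerate}
In particular, if $0<\eps<1/2$ and $T\ge\max\{C,(K\ell)^2\}$, then
\[
\reg^*(T)=\sqrt{K\ell T}\,\exp\big(\Theta(\sqrt{\log T})\big),
\]
with constants that depend only on $\eps$.
\end{theorem}

\subsection{Variance inequality and hard instances}
Inequality \eqref{eq:growth} lets the variance gain a constant factor, relative
to linear growth, at every dyadic scale. The next result shows that the squares
of these gains have a bounded sum. The dyadic recursion is the one used by
Peligrad and Utev \cite{PU05}. We combine it with the classical fact that an
operator bounded from $L^2$ to $L^\infty$ of a probability space is
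Hilbert--Schmidt. Hilbert--Schmidt conditions between past and future are
familiar for Gaussian processes \cite{IR78}.

\begin{proposition}\label{pr:variance}
If $Y\in\cP(\ell,\eps)$, $T\ge2$ and $n\le T$, then
$\sigma_n\le\sqrt{n\ell}\,e^{C\sqrt{\log T}}$.
\end{proposition}

\begin{proof}
Put $L_j=2^j\ell$, $S_j=D_{L_j}$ and $e_j=\E[S_j\mid\F_0]$. Define
\[
w_0=\ell,\qquad w_{j+1}=\sqrt2\,(w_j+\|e_j\|_2).
\]
Conditioning the second half of $S_{j+1}$ on $\F_{L_j}$ gives
$\|S_{j+1}\|_2^2\le2\|S_j\|_2^2+2\|S_j\|_2\|e_j\|_2$. By induction
$\|S_j\|_2\le w_j$, and so $\sbar_{L_j}\le2w_j$.

We first show that the $S_j/w_j$ are almost orthogonal. Let $i\le q\le j$. For
$0\le r<2^{q-i}$, stationarity gives
\[
\E S_iS_j=\E\big[(D_{(r+1)L_i}-D_{rL_i})(D_{rL_i+L_j}-D_{rL_i})\big].
\]
By \eqref{eq:growth}, the second factor differs from $S_j$ in $L^2$ by at most
$2\sigma_{rL_i}\le Cw_q$. The first factors add up to $S_q$. Averaging over $r$,
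\[
|\E S_iS_j|\le2^{i-q}\|S_q\|_2\,w_j+Cw_iw_q
\le Cw_iw_j\big(2^{-(1-H)(q-i)}+2^{-(j-q)/2}\big),
\]
where we used \eqref{eq:growth} again and $w_j\ge2^{(j-q)/2}w_q$. Taking
$q=\lfloor(i+j)/2\rfloor$ gives $|\E S_iS_j|\le Cw_iw_j2^{-c|j-i|}$.

Hence, for $\lambda\in\mathbb R^J$ with Euclidean norm $|\lambda|$, the variable
$Z=\sum_{j<J}\lambda_jS_j/w_j$ has $\|Z\|_2\le C|\lambda|$. It is a weighted sum
of the $Y_t-\mu$, with weights bounded by
$\sum_j|\lambda_j|/w_j\le\sqrt2|\lambda|/\ell$. So \eqref{eq:weighted} gives
\[
\Big|\sum_{j<J}\lambda_j\frac{e_j}{w_j}\Big|=|\E[Z\mid\F_0]|\le C|\lambda|
\quad\text{a.s.}
\]
This holds for all rational $\lambda$ at once, so $\sum_{j<J}e_j^2/w_j^2\le C$
almost surely. Taking expectations and applying the Cauchy--Schwarz inequality,
\[
w_J=\ell\,2^{J/2}\prod_{j<J}\Big(1+\frac{\|e_j\|_2}{w_j}\Big)
\le\ell\,2^{J/2}e^{C\sqrt J}.
\]
For $n>\ell$, take $J=\lceil\log_2(n/\ell)\rceil$ and use $\sigma_n\le Cw_J$. For
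$n\le\ell$, use $\sigma_n\le n\le\sqrt{n\ell}$.
\end{proof}

In the other direction, a factor of the same form is lost by every method of
estimating the mean.

\begin{proposition}\label{pr:pair}
For each $\delta\in(0,1)$ there are $c_\delta>0$ and $n_\delta$ with the
following property. For every $n\ge n_\delta$ there are stationary
$\varphi$-mixing processes $Y,Y'$ with values in $\{0,1\}$ such that both have
$\varphi(1)\le5\delta$, the laws of their first $n$ values are within $7\delta$
in total variation, and
\[
\E Y'_1-\E Y_1\ge\frac{\delta}{20\sqrt n}\,e^{c_\delta\sqrt{\log n}} .
\]
\end{proposition}

The proof is in Appendix~\ref{app:pair}. It starts from fractionally integrated
Gaussian noise \cite{Hos81} with memory parameter of order $1/\sqrt{\log n}$.
That process is not $\varphi$-mixing, so we erase its memory whenever the past
becomes too informative about the future. This is rare enough to leave the law of
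$n$ consecutive values almost unchanged.

\subsection{Regret analysis}

\begin{proof}[Proof of Theorem~\ref{th:minimax}]
(i) Let $G=e^{C\sqrt{\log T}}$ be the factor in Proposition~\ref{pr:variance}. If
$\lceil G^2\ell/\Delta_k^2\rceil\le T$, this integer meets both conditions in
\eqref{eq:nk}. So in all cases $\min(n_k,T)\le2G^2\ell/\Delta_k^2$.
Theorem~\ref{th:main} and $\tau_k(T)\le T$ now give
$\Delta_k^2\,\E\tau_k(T)\le CG^2\ell\log T$. Thus
\[
\reg(T)\le G\sqrt{C\ell\log T}\sum_k\sqrt{\E\tau_k(T)}\le G\sqrt{CK\ell T\log T},
\]
and the factor $\sqrt{C\log T}$ can be absorbed in the exponential.

(ii) Let $M=\lfloor3T/(2K)\rfloor$, $p=\min\{1,\ell^{-1}\log(2/\eps)\}$ and
$n=\lfloor12pM\rfloor+1$. Then $T/(K\ell)\le n\le CT/(K\ell)$. Take $Y,Y'$ from
Proposition~\ref{pr:pair} with $\delta=\eps/42$, and let $\Delta$ be the
difference of their means.

We slow both processes down. Let $(J_t)_{t\in\mathbb Z}$ be an independent clock
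with $J_0=0$ and i.i.d.\ Bernoulli$(p)$ increments. Let $P$ and $P'$ be the laws
of the stationary processes $(Y_{J_t})$ and $(Y'_{J_t})$. Conditioning on the
clock shows that the $j$th mixing coefficient of $P$ is at most
$\E\varphi_Y(J_j)$, where we set $\varphi_Y(0)=1$. This tends to $0$, and at
$j=\ell$ it is at most $(1-p)^\ell+5\delta\le\eps$. So $P\in\cP(\ell,\eps)$, and
likewise for $P'$. By Markov's inequality $\P(J_M\ge n)\le1/12$. Hence the laws
of the first $M$ rewards under $P$ and $P'$ are within $1/12+7\delta\le1/6$.

Run any policy with all arms of law $P$. Some arm $k$ has $\E\tau_k(T)\le T/K$,
and so $\P(\tau_k(T)\le M)\ge1/3$. This event depends on arm $k$ only through its
first $M$ rewards. It thus has probability at least $1/6$ when arm $k$ is given
the law $P'$. Since $M\le3T/4$, the regret on that bandit is at least
$T\Delta/24$, which is the stated bound.

(iii) Run any policy with all arms constant and equal to $1/2$, and choose $k$
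with $\E\tau_k(T)\le T/2$. Replace arm $k$ by the stationary Markov chain on
$\{1/2,1\}$ that changes state with probability $1/(2T)$. This chain has mean
$3/4$ and $\varphi(j)=\frac12(1-1/T)^j\le1/2$. With probability at least $1/4$
its first $T$ values all equal $1/2$, and the policy then behaves as before. The
regret is at least $\frac14\cdot\frac14\cdot\frac T2$.
\end{proof}

The suboptimal arms in (iii) have $n_k=4\ell$. So at $\eps=1/2$ no policy
satisfies the bound of Theorem~\ref{th:main} either.

\section{Optimality on Individual Instances}
\label{sec:instance}

We finally show that the quantity \eqref{eq:nk} cannot be replaced by one of
smaller order, whatever the shape of the dependence. Call a policy
\emph{consistent} if $\reg(T)=o(T^\beta)$ for every $\beta>0$ and every bandit
with independent arms in $\cP(\ell,\eps)$.

\begin{theorem}[Lower bound at each instance]\label{th:instance}
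Let $0<\eta\le\eps<1/2$. There is $c_{\eps,\eta}>0$ such that, on every bandit
with independent arms in $\cP(\ell,\eps-\eta)$, every consistent policy satisfies
\[
\liminf_{T\to\infty}\frac{\reg(T)}{\log T}\ge
c_{\eps,\eta}\,(1-\mu^*)\sum_{k:\Delta_k>0}n_k\Delta_k .
\]
\end{theorem}

The proof, in Appendix~\ref{app:instance}, uses the change of measure of Lai and
Robbins \cite{LR85}. The new step is to raise the mean of an arbitrary mixing
process without leaving the class. We do this in two ways, one for each condition
in \eqref{eq:nk}.

\section{Conclusion}
In the rested case, one mixing coefficient bounded away from $1/2$ from below is
enough for logarithmic regret, and for worst-case regret
$\sqrt{K\ell T}\exp(\Theta(\sqrt{\log T}))$. Both guarantees fail at $1/2$.
Several questions remain. The constants in the two exponents of
Theorem~\ref{th:minimax} do not match. Our lower bounds concern an agent who
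knows one coefficient, and knowing the whole sequence may help. Ruin-UCB runs in
polynomial time, but we have optimized neither its running time nor its
constants. Finally, we have not treated the restless case.

\begin{thebibliography}{99}\small
\bibitem{LR85} T.~L. Lai and H.~Robbins. Asymptotically efficient adaptive
allocation rules. \emph{Adv. Appl. Math.}, 6:4--22, 1985.
\bibitem{ACF02} P.~Auer, N.~Cesa-Bianchi and P.~Fischer. Finite-time analysis of
the multiarmed bandit problem. \emph{Mach. Learn.}, 47:235--256, 2002.
\bibitem{AMS09} J.-Y. Audibert, R.~Munos and C.~Szepesv\'ari.
Exploration--exploitation tradeoff using variance estimates in multi-armed
bandits. \emph{Theoret. Comput. Sci.}, 410:1876--1902, 2009.
\bibitem{AR14} J.~Audiffren and L.~Ralaivola. Stationary mixing bandits.
arXiv:1406.6020, 2014.
\bibitem{AR15} J.~Audiffren and L.~Ralaivola. Cornering stationary and restless
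mixing bandits with Remix-UCB. In \emph{NIPS}, 2015.
\bibitem{GK19} S.~Gr\"unew\"alder and A.~Khaleghi. Approximations of the restless
bandit problem. \emph{J. Mach. Learn. Res.}, 20, 2019.
\bibitem{ZBC19} O.~Zadorozhnyi, G.~Blanchard and A.~Carpentier. Restless
dependent bandits with fading memory. arXiv:1906.10454, 2019.
\bibitem{Kha24} A.~Khaleghi. Restless linear bandits. arXiv:2405.10817, 2024.
\bibitem{ACFN25} B.~Ab\'el\`es, E.~Clerico, H.~Flynn and G.~Neu. Linear bandits
with non-i.i.d.\ noise. arXiv:2505.20017, 2025.
\bibitem{TL12} C.~Tekin and M.~Liu. Online learning of rested and restless
bandits. \emph{IEEE Trans. Inform. Theory}, 58:5588--5611, 2012.
\bibitem{AVW87} V.~Anantharam, P.~Varaiya and J.~Walrand. Asymptotically
efficient allocation rules for the multiarmed bandit problem with multiple plays.
Part II: Markovian rewards. \emph{IEEE Trans. Automat. Control}, 32:977--982,
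1987.
\bibitem{BA26} I.~Banerjee and P.~Alquier. Self-normalized Bernstein inequalities
for regenerative processes and applications to learning without independence.
arXiv:2610.30119, 2026.
\bibitem{Ibr75} I.~A. Ibragimov. A note on the central limit theorem for
dependent random variables. \emph{Theory Probab. Appl.}, 20:135--141, 1975.
\bibitem{Pel85} M.~Peligrad. An invariance principle for $\varphi$-mixing
sequences. \emph{Ann. Probab.}, 13:1304--1313, 1985.
\bibitem{TTK09} K.~Takeuchi, A.~Takemura and M.~Kumon. New procedures for testing
whether stock price processes are martingales. arXiv:0907.3273, 2009.
\bibitem{JR09} O.~D. Jones and D.~A. Rolls. Looking for continuous local
martingales with the crossing tree. arXiv:0911.5204, 2009.
\bibitem{PU05} M.~Peligrad and S.~Utev. A new maximal inequality and invariance
principle for stationary sequences. \emph{Ann. Probab.}, 33:798--815, 2005.
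\bibitem{IR78} I.~A. Ibragimov and Y.~A. Rozanov. \emph{Gaussian Random
Processes}. Springer, 1978.
\bibitem{Hos81} J.~R.~M. Hosking. Fractional differencing. \emph{Biometrika},
68:165--176, 1981.
\bibitem{Asm03} S.~Asmussen. \emph{Applied Probability and Queues}. Second
edition, Springer, 2003.
\end{thebibliography}

\appendix

\section{Proofs of Propositions~\ref{pr:tail} and~\ref{pr:moments}}
\label{app:sums}

\begin{proof}[Proof of Proposition~\ref{pr:tail}]
Let $t_0=0$, and for $q\ge1$ let $t_q$ be the first $j$ with
$G_j>q(y+\ell\beta)$. If $t_q<\infty$, then $G_j\le q(y+\ell\beta)+\ell\beta$ for
all $j\le t_q+\ell-1$. So $t_{q+1}<\infty$ requires $\sup_{j\ge i}(G_j-G_i)>y$
for $i=t_q+\ell-1$. On $\{t_q=t\}$, this event depends only on
$Y_{t+\ell},Y_{t+\ell+1},\dots$, so its probability given $\F_t$ is at most
$1/4+\eps\le3/4$. The result follows by induction on $q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:moments}]
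\emph{Correlations.} Let $f$ be a bounded function of $(Y_t)_{t\ge\ell}$ and
$g=\E[f\mid\F_0]$. Let $\nu,\nu'$ be the conditional laws of $(Y_t)_{t\ge\ell}$
given two independent copies of the past. Almost surely
$\TV(\nu,\nu')\le\kappa:=2\eps$. So there are probability measures $\nu_i$ with
$\nu=(1-\kappa)\nu_0+\kappa\nu_1$ and $\nu'=(1-\kappa)\nu_0+\kappa\nu_2$. Then
\[
\Var_\nu f+\Var_{\nu'}f
\ge\kappa(1-\kappa)\big[(\nu_1f-\nu_0f)^2+(\nu_2f-\nu_0f)^2\big]
\ge\frac{1-\kappa}{2\kappa}(\nu f-\nu'f)^2 .
\]
Averaging over the two pasts gives
$\Var f-\Var g\ge\frac{1-\kappa}{2\kappa}\Var g$. That is,
$\Var g\le\rho^2\Var f$ with $\rho^2=2\kappa/(1+\kappa)<1$. Thus the correlation
between a bounded function of $(Y_t)_{t\le j}$ and one of $(Y_t)_{t\ge j+\ell}$
is at most $\rho$ in absolute value.

\emph{Proof of \eqref{eq:weighted}.} Let $\beta=\max_t|x_t|$, which we may assume
positive, and $s=\|Z_n\|_2+\ell\beta$. Let
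$Z'_j=\sum_{t=j+\ell}^nx_t(Y_t-\mu)$, so that $|Z_n-Z_j-Z'_j|\le\ell\beta$. By
the correlation bound,
\[
(1-\rho^2)\|Z'_j\|_2^2\le\|Z_j+Z'_j\|_2^2\le s^2 .
\]
With $y=2s/\sqrt{1-\rho^2}$, Chebyshev's inequality and mixing give
$\P(|Z'_j|\le y\mid\F_j)\ge3/4-\eps\ge1/4$. Applying this at the first $j$ with
$|Z_j|\ge y+5s$ yields
\[
\P\Big(\max_{j\le n}|Z_j|\ge y+5s\Big)\le4\,\P(|Z_n|\ge4s)\le1/4 .
\]
So Proposition~\ref{pr:tail} applies to $Z$ and to $-Z$, extended by zero
weights, with $2(y+5s)$ in place of $y$. It gives
$\P(\max_j|Z_j|>qCs\mid\F_0)\le2(3/4)^q$ for all $q$, which implies
\eqref{eq:weighted}.

\emph{Proof of \eqref{eq:growth}.} For $n'\le n$, use
$\sigma_{n'}\le\|M_n\|_4\le C\sbar_n$. Next, shifting the second half of $D_{2n}$
by $\ell-1$ places changes the sum by at most $\ell$. Hence
$\sigma_{2n}\le2^H\sigma_n+\ell$, where $2^H=\sqrt{2+2\rho}\in[\sqrt2,2)$. It
follows that $\sigma_{2n}+3\ell\le2^H(\sigma_n+3\ell)$. For $n'>n$, iterate this
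up to the first $2^in\ge n'$ and apply the first case.
\end{proof}

\section{Proof of Proposition~\ref{pr:pair}}
\label{app:pair}

Let $N=n^3$ and $d=c_\delta/\sqrt{\log n}\le1/4$. We take $c_\delta$ small enough
and $n$ large enough, both in terms of $\delta$. Write
\[
(1-x)^d=1-\sum_{i\ge1}\pi_ix^i,\qquad (1-x)^{-d}=\sum_{i\ge0}\kappa_ix^i .
\]
The $\pi_i$ and $\kappa_i$ are positive, and for $t\ge1$,
\begin{equation}\label{eq:coef}
1-\sum_{i=1}^{t-1}\pi_i=\frac{t\pi_t}{d}=\prod_{i=1}^{t-1}\Big(1-\frac di\Big)
\le t^{-d},\qquad
\frac{t\kappa_t}{d}=\prod_{i=1}^{t-1}\Big(1+\frac di\Big)\le2t^d .
\end{equation}
Let $|\cdot|$ be the Euclidean norm on square-summable sequences. By
\eqref{eq:coef}, $|\pi|\le2d$.

\paragraph{Step 1: the free dynamics.}
A state is a square-summable sequence $g=(g(1),g(2),\dots)$. With i.i.d.\
standard normal $\xi_t$, define outputs and states by
\[
X_t=\xi_t+g_{t-1}(1),\qquad g_t(i)=g_{t-1}(i+1)+\pi_iX_t .
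\]
Then $X_t=\xi_t+g_0(t)+\sum_{i=1}^{t-1}\pi_iX_{t-i}$, so the initial state acts
as a translation of the noise. Let $\nu_g$ be the law of $(X_1,\dots,X_N)$ when
$g_0=g$. Pinsker's inequality gives
\begin{equation}\label{eq:shift}
\TV(\nu_g,\nu_0)\le|g|/2 .
\end{equation}

\paragraph{Step 2: from $0$, the state stays small.}
Let $g_0=0$. Then $X_t=\sum_{i=0}^{t-1}\kappa_i\xi_{t-i}$, and therefore
\[
g_r(t)=\sum_{j=1}^rB_{t,j}\,\xi_{r+1-j},\qquad
B_{t,j}=\sum_{i=t}^{q}\pi_i\kappa_{q-i},\quad\text{where }q=t+j-1 .
\]
This sum telescopes. Put $F_i=i\pi_i\,(q-i+1)\kappa_{q-i+1}$. The relations
$(i+1)\pi_{i+1}=(i-d)\pi_i$ and $(i+1)\kappa_{i+1}=(i+d)\kappa_i$ give
$F_i-F_{i+1}=dq\,\pi_i\kappa_{q-i}$, and $F_{q+1}=0$. With \eqref{eq:coef},
\[
0\le B_{t,j}=\frac{t\pi_t\;j\kappa_j}{d\,(t+j-1)}\le2d\,A_{t,j},\qquad
A_{t,j}:=\max(t,j)^{-3/4}\min(t,j)^{-1/4}.
\]
Splitting the sums at $t=j$ gives $\sum_tA_{t,j}^2\le4/j$ and
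$\sum_tA_{t,j}t^{-1/2}\le8j^{-1/2}$. So for $r\le N$ the matrix
$(B_{t,j})_{t\ge1,\,j\le r}$ has Hilbert--Schmidt norm at most
$4d\sqrt{1+\log N}$. By Schur's test, its operator norm is at most $16d$.

An $L$-Lipschitz function of a standard normal vector exceeds its mean by $Lx$
with probability at most $e^{-x^2/2}$. Hence, except with probability $N^{-2}$,
\[
|g_r|\le4d\sqrt{1+\log N}+32d\sqrt{\log N}\le\delta ,
\]
where the last step holds for small $c_\delta$. Thus
\begin{equation}\label{eq:stay}
\P\Big(\max_{r\le N}|g_r|>\delta\Big)\le1/N .
\end{equation}

\paragraph{Step 3: erasing large states.}
Modify the dynamics by replacing $g_t$ with $0$ whenever $|g_t|>\delta$. For
$|g|\le\delta$, let $Q_g$ be the law of the first $N$ outputs from $g$. We claim
that
\begin{equation}\label{eq:Qg}
\TV(Q_g,\nu_0)\le2\delta\qquad\text{for all }|g|\le\delta .
\end{equation}
By \eqref{eq:stay}, $\TV(Q_0,\nu_0)\le1/N$. From a general $g$, run the free and
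modified dynamics together until the first time $\zeta$ at which the free state
has norm above $\delta$. On $\{\zeta\le N\}$,
\[
|g_\zeta|\le\delta+2d\Big(\delta+\max_{t\le N}|\xi_t|\Big).
\]
Since $\E\max_{t\le N}|\xi_t|\le\sqrt{2\log(2N)}$, the right side has mean at
most $2\delta$ for small $c_\delta$. After time $\zeta$, the remaining outputs
follow marginals of $\nu_{g_\zeta}$ and of $Q_0$. By \eqref{eq:shift}, these are
within $|g_\zeta|/2+1/N$ of each other. So $\TV(Q_g,\nu_g)\le\delta+1/N$, and one
more use of \eqref{eq:shift} gives \eqref{eq:Qg}.

\paragraph{Step 4: a stationary mixing process.}
Modify the dynamics once more. After each output, toss an independent coin with
success probability $n^{-2}$, and set the state to $0$ on success. Index the
noise and the coins by $\mathbb Z$, and compute each state starting from the most
recent success. This defines a stationary process $X$ whose states all have norm
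at most $\delta$.

Let $R\ge1$ be the time of the first success after time $0$. Given the past and
$R=r\le N$, the outputs $X_1,\dots,X_r$ follow a marginal of $Q_{g_0}$. The later
outputs are independent of these, with a law that does not depend on $g_0$. By
\eqref{eq:Qg}, the laws of the whole future from any two states are within
\[
4\delta+\P(R>N)\le4\delta+e^{-n}\le5\delta
\]
of each other. The stationary law is a mixture of these laws, so
$\varphi_X(1)\le5\delta$. Likewise $\varphi_X(j)\le\P(R\ge j)\to0$. Finally, the
law of $(X_1,\dots,X_n)$ is within $2\delta+\P(R<n)\le3\delta$ of the
corresponding marginal of $\nu_0$.

\paragraph{Step 5: shifting the mean.}
Let $\theta=\delta n^{d-1/2}$, and put
\[
Y_t=\one\{X_t>0\},\qquad Y'_t=\one\{X_t+\theta>0\}.
\]
Both processes inherit the mixing bounds of $X$. Under $\nu_0$, adding $\theta$
to the first $n$ outputs amounts to adding $\theta(1-\sum_{i<t}\pi_i)$ to $\xi_t$
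for $t\le n$. By \eqref{eq:coef}, this translation has squared norm at most
$\theta^2\sum_{t\le n}t^{-2d}\le2\theta^2n^{1-2d}=2\delta^2$. So it changes the
law by at most $\delta$. By Step~4, the laws of $(X_t)_{t=1}^n$ and
$(X_t+\theta)_{t=1}^n$ are within $7\delta$, and hence so are those of
$(Y_t)_{t=1}^n$ and $(Y'_t)_{t=1}^n$.

Given $g_0$, the event $\{-\theta<X_1\le0\}$ says that $\xi_1$ lies in an
interval of length $\theta$ inside $[-2,2]$. The normal density exceeds $1/20$
there, so $\E Y'_1-\E Y_1\ge\theta/20$. Since $n^d=e^{c_\delta\sqrt{\log n}}$,
the proof is complete.\qed

\section{Proof of Theorem~\ref{th:instance}}
\label{app:instance}

We may assume $\mu^*<1$. Fix a suboptimal arm $k$, with law $P$, mean $\mu$, gap
$\Delta$ and $n=n_k$. Write $P_N$ for the law of its first $N$ rewards, and put
$\lambda=\liminf_T\E\tau_k(T)/\log T$. We show that
$\lambda\ge c_{\eps,\eta}(1-\mu^*)n$.

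\paragraph{Step 1: change of measure.}
Suppose that $Q\in\cP(\ell,\eps)$ has mean above $\mu^*$ and that, for some
$c_0>0$ and $p\in(0,1)$,
\begin{equation}\label{eq:dom}
Q_N\ge c_0(1-p)^NP_N\qquad\text{for all }N .
\end{equation}
Then $\lambda\ge1/|\log(1-p)|$. To see this, fix $\beta\in(0,1)$ and let
$N=\lfloor(1-\beta)\log T/|\log(1-p)|\rfloor$. If arm $k$ is given the law $Q$,
it is the only optimal arm. By consistency, the event $\{\tau_k(T)\le N\}$ then
has probability $o(T^{\beta-1})$. This event depends on arm $k$ only through its
first $N$ rewards. By \eqref{eq:dom}, it has probability $o(1)$ in the original
bandit. So $\E\tau_k(T)\ge(1-o(1))N$, and we let $\beta\to0$.

\paragraph{Step 2: inserting runs of ones.}
Let $\omega_t$ be i.i.d.\ Bernoulli$(p)$ and independent of $Y\sim P$. Let $Q$ be
the law of the process $\max(Y_t,\omega_t,\dots,\omega_{t-\ell+1})$. Its values
up to time $0$ and its values from time $\ell$ on use disjoint sets of
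$\omega_t$. So $\varphi_Q(j)\le\varphi_P(j)$ for $j\ge\ell$, and
$Q\in\cP(\ell,\eps)$. Condition \eqref{eq:dom} holds with $c_0=(1-p)^{\ell-1}$.
The mean of $Q$ is $1-(1-\mu)(1-p)^\ell$. Letting $p$ decrease to the value at
which this equals $\mu^*$, we get
\begin{equation}\label{eq:runs}
\lambda\ge\frac{\ell}{\log(1+\Delta/(1-\mu^*))}\ge(1-\mu^*)\frac\ell\Delta .
\end{equation}

\paragraph{Step 3: favoring good stretches.}
Let $q\ge2$ be an integer and $p=1/q$. Let $\Pi_0$ be the law of the word
$(Y_1,\dots,Y_L)$, where $Y\sim P$ and $L\ge1$ is an independent geometric
variable of mean $q$. Let $\Pi$ be the law whose density with respect to $\Pi_0$
is proportional to
\[
w=1+\tfrac\eta2\,\one\{D_L>0\}.
\]
Let $Q$ be the stationary concatenation of i.i.d.\ words of law $\Pi$: the word
that covers time $0$ is length-biased, and time $0$ is uniform within it. A word
starts at time $1$ with probability $1/\E_\Pi L$, and $\Pi\ge\Pi_0/2$. So
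\eqref{eq:dom} holds. Since $\E_{\Pi_0}D_L=0$ and $\Pi_0(L\ge q)\ge1/e$, the mean
$\mu_Q$ satisfies
\begin{equation}\label{eq:gain}
\mu_Q-\mu=\frac{\E_{\Pi_0}[wD_L]}{\E_{\Pi_0}[wL]}
\ge\frac{\eta}{8q}\,\E_{\Pi_0}|D_L|
\ge\frac{\eta}{8eq}\,\inf_{j\ge q}\E|D_j| .
\end{equation}

We check that $Q\in\cP(\ell,\eps)$. Consider a reference sequence made of $R$
values of a process of law $P$, followed by i.i.d.\ words of law $\Pi$. Here $R$
is distributed as $L-1$ under $\Pi_0$, and all these ingredients are independent.
Let $\nu_j$ be the law of this sequence from position $j$ on. We use that
reweighting any law by $w$ changes it by at most $\eta/2$ in total variation.

Under $Q$, condition on all values and all word starts up to time $0$. The
current word has law $\Pi$ conditioned on beginning with the observed prefix.
Replace $\Pi$ by $\Pi_0$ for this word, at a cost of $\eta/2$. Its remaining
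length is then an independent copy of $R$, and its values continue according to
$P$ given the prefix. So the conditional law of the process from time $j$ on is
within $\eta/2+\varphi_P(j)$ of $\nu_j$. Without conditioning, the same
replacement in the length-biased word gives exactly $\nu_j$, again at a cost of
$\eta/2$. Therefore $\varphi_Q(j)\le\varphi_P(j)+\eta$ for all $j$, and
$\varphi_Q(\ell)\le\eps$.

It remains to see that $\varphi_Q(j)\to0$. Uniformly in the past, the remaining
length of the current word is at least $i$ with probability at most $2(1-p)^i$.
After that word, the process starts afresh. For a regenerative process with
aperiodic cycle length of finite mean, the law of the shifted process converges
in total variation to the stationary law \cite[Chapters VI--VII]{Asm03}. This
gives the claim.

\paragraph{Step 4: choice of the scale.}
Let $B\ge2$ be a constant, chosen below in terms of $\eps$ and $\eta$. If
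$n<2B\ell/\Delta$, then \eqref{eq:runs} gives $\lambda\ge(1-\mu^*)n/(2B)$.

Otherwise take $q=\lfloor n/B\rfloor$, so that $q\ge2$ and
$q\ge n/(2B)\ge\ell/\Delta$. Since $n-1\ge\ell/\Delta$, the minimality of $n$
gives $\sigma_{n-1}>(n-1)\Delta\ge n\Delta/2$. By \eqref{eq:growth}, for every
$j\ge q$,
\[
\sbar_j\ge cB^{-H}n\Delta\ge cB^{1-H}q\Delta\ge cB^{1-H}\ell .
\]
For large $B$ this implies $\sigma_j\ge\sbar_j/2$. H\"older's inequality and
Proposition~\ref{pr:moments} then give
\[
\E|D_j|\ge\sigma_j^3/\|D_j\|_4^2\ge c\,\sbar_j\ge cB^{1-H}q\Delta .
\]
By \eqref{eq:gain}, $\mu_Q-\mu\ge c\eta B^{1-H}\Delta$, which exceeds $\Delta$
for large $B$. Step~1 now gives
\[
\lambda\ge\frac{1}{|\log(1-1/q)|}\ge q-1\ge\frac{n}{4B}.
\]
Multiplying by $\Delta_k$ and summing over the suboptimal arms completes the
proof.\qed

\end{document}
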